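\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb,enumerate,mathtools,hyperref}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\GG}{{\mathbf G}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The large data limit of segregation learning]{The large data limit of segregation learning\\ at low label rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

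\begin{document}

\begin{abstract}
Segregation learning extends labels over a graph by functions with disjoint supports. It classifies well from very few labels, although it has the quadratic energy and the hard constraints that make Laplace learning degenerate. We explain this by finding its large data limit on random geometric graphs, in every dimension $d\ge2$ and down to the connectivity scale. There is a sharp threshold. If one class carries more than half of the total degree of the labeled vertices, the classifier collapses to that class. If every class carries less than half, it does not collapse, and the rescaled solution approaches a segregated configuration with sources at the labels. This holds for finitely many labels, and for random labels throughout the range in which Laplace learning degenerates. For finitely many labels the limiting partition solves an extremal decomposition problem of the kind studied in geometric function theory. When the label weights admit no tie, the limit is unique and we prove a rate of convergence.
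\end{abstract}

\maketitle

\section{Introduction}

In graph based semi-supervised learning one is given a set $\cX$ of $n$ points, symmetric weights $w_{xy}\ge0$ that measure similarity, and a subset $\Gamma=\Gamma_1\cup\dots\cup\Gamma_k$ of $m$ points whose classes are known. The task is to classify the other points. Put
\[
\deg(x)=\sum_y w_{xy},\qquad \cA g(x)=\frac1{\deg(x)}\sum_y w_{xy}g(y),\qquad \cL g=\deg\cdot(g-\cA g).
\]

{\it Laplace learning} \cite{ZGL} solves $\cL h_i=0$ off $\Gamma$, with $h_i=1_{\Gamma_i}$ on $\Gamma$, and assigns to $x$ the index of the largest $h_i(x)$. With few labels the $h_i$ are nearly constant apart from spikes \cite{NSZ}. On a random geometric graph with length scale $\veps$, this degeneracy occurs for $m\ll n\veps^2$ and disappears for $m\gg n\veps^2$ \cite{CST}.

The standard remedies change the growth of the energy \cite{ST}, the weights \cite{CS}, or the way in which the labels enter. The last is done by {\it Poisson learning} \cite{CCTS}, which treats labels as sources. Its continuum limit with finitely many labels was proved by Bungert, Calder, Mihailescu, Houssou and Yuan \cite{BCMHY}. For general densities they obtain the $L^1$ rate $\veps^{1/(d+2)}$, up to logarithms, when $\veps\gg(\log n/n)^q$ with $q\approx1/(3d)$.

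Bozorgnia, Fotouhi, Arakelyan and Elmoataz \cite{BFAE} proposed a different method, based on the spatial segregation of competing species \cite{CTV,CL}. For any $k$-tuple write $\hat a_i=a_i-\sum_{j\ne i}a_j$. {\it Segregation learning} solves
\begin{equation}\label{scheme}
u_i=\max(\cA\hat u_i,0)\quad\text{in }\cX\setminus\Gamma,\qquad u_i=1_{\Gamma_i}\quad\text{on }\Gamma,\qquad i=1,\dots,k.
\end{equation}
At most one $u_i(x)$ is positive, and its index is the class of $x$. See \cite{BBE,Boz} for related algorithms and further experiments.

This method uses none of the remedies above, and for $k=2$ it is Laplace learning. Yet for three MNIST classes with two labels each, \cite{BFAE} reports an accuracy of $90.3\%$, against $31.3\%$ for Laplace learning and $93.6\%$ for Poisson learning. To our knowledge this has not been explained, and no large data limit of \eqref{scheme} with few labels is known.

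In this paper we find that limit. Let $p_i$ be the limiting share of class $i$ in the total degree of the labeled vertices. Laplace learning collapses to one class as soon as one $p_i$ exceeds each of the others. We prove the following.
\begin{itemize}
\item Segregation learning collapses if $\max p_i>\frac12$, and does not collapse if $\max p_i<\frac12$. This holds both for fixed labels and for $1\ll m\ll n\veps^2$ random labels (Theorem \ref{thm:threshold}).
\item In the second case $u$ has size $m/(n\veps^2)$. After rescaling, the hard constraints turn into sources for a segregated system. For fixed labels without ties the limit is unique, and we give a rate that tends to zero whenever $(\log n/n)^{1/d}\ll\veps\ll1$ (Theorem \ref{thm:fixed}).
\item For fixed labels the limiting decision regions maximize a renormalized electrical resistance between the labels and the decision boundary (Theorem \ref{thm:extremal}).
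\end{itemize}

The reason for the threshold is that \eqref{scheme} makes $u(x)$ the barycenter of its neighbors in a tree with $k$ rays. Such a barycenter sticks to the vertex of the tree unless one ray outweighs all the others together, a fact familiar in statistics \cite{Hotz}. So $u$ does become constant apart from spikes, but the constant is the vertex, which carries no class. The decision is then made by the next order term.

We use several known ideas. Convexity of the energy of maps into trees belongs to the theory of \cite{KS}, and Lemma \ref{lem:Q} is an explicit form, for our tree, of the Cauchy--Schwarz inequality of \cite{BN}. Planar extremal decompositions are classical \cite{Str,Dub}. Wolf \cite{Wolf} constructed Jenkins--Strebel differentials from harmonic maps to graphs, and inequalities for decompositions in space are proved in \cite{GKP}. Our error estimate begins like Falk's for variational inequalities \cite{Falk}. The additional difficulty here is that the limit problem has singular data and no Dirichlet condition, so its energy controls the distance between two solutions only up to a constant.

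\section{Calculus on graphs and statement of the results}

\subsection{The segregation system}
Let $k\ge2$ and
\[
\Sigma=\{a\in[0,\infty)^k: a_ia_j=0\text{ for }i\ne j\}.
\]
For $a\in\bR^k$ write $|a|=\sum_i|a_i|$. For $a\in\Sigma$ let $\ell(a)$ be the index of the positive component, with $\ell(0)=0$. We use the symmetric bilinear form
\[
\langle a,b\rangle=\sum_i a_i\hat b_i,\qquad Q(a)=\langle a,a\rangle,
\]
which is indefinite when $k\ge3$.

\begin{lemma}\label{lem:Q}
For $a,b,a',b'\in\Sigma$ we have $|a-b|=\max_i(\hat a_i-\hat b_i)$, $Q(a-b)=|a-b|^2$, and
\[
Q(a-b-a'+b')\ge\max\big\{(|a-b|-|a'-b'|)^2,\ (|a-a'|-|b-b'|)^2\big\}.
\]
\end{lemma}

\begin{proof}
The identities are checked directly, for $a,b$ on one ray and on two rays. For all $c,c'\in\bR^k$ we have $|\langle c,c'\rangle|\le|c|\max_i|\hat c'_i|\le|c||c'|$. Expanding $Q((a-b)-(a'-b'))$ gives the first lower bound. Exchanging $b$ and $a'$ gives the second.
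\end{proof}

For $\Sigma$-valued $H^1$ maps put $|\nabla U|^2=\sum_i|\nabla U_i|^2$, and for any $H^1$ map put $Q(\nabla Z)=\sum_jQ(\partial_jZ)$. Difference quotients give, almost everywhere,
\begin{gather}
|\nabla V|^2=|\nabla U|^2+2\sum_i\nabla\hat U_i\cdot\nabla(V_i-U_i)+Q(\nabla(V-U)),\label{expand}\\
Q(\nabla(V-U))\ge\max\big\{\big|\nabla|V-U|\big|^2,\ (|\nabla V|-|\nabla U|)^2\big\}.\label{Qpos}
\end{gather}

System \eqref{scheme} has a solution with values in $[0,1]^k$ by Brouwer's theorem. Since $\hat u_i\le u_i$ and $\hat u_i+\hat u_j\le0$ for $i\neq j$, every solution satisfies
\begin{equation}\label{discineq}
u\in\Sigma,\qquad \cL u_i\le0\le\cL\hat u_i,\qquad u_i\,\cL\hat u_i=0\qquad\text{in }\cX\setminus\Gamma.
\end{equation}
On a connected graph the solution is unique, as in \cite{BFAE}. Indeed, for two solutions \eqref{discineq} gives $\sum_{i,x}(u_i-u_i')\cL(\hat u_i-\hat u_i')\le0$. By Lemma \ref{lem:Q}, $|u-u'|$ is then constant, and it vanishes on $\Gamma$.

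\subsection{Random geometric graphs}
Let $\Omega\subset\bR^d$, $d\ge2$, be a bounded connected open set with smooth boundary, and let $\rho\in C^\infty(\Ob)$ be a positive probability density. Let $\eta\ge0$ be Lipschitz and nonincreasing on $[0,\infty)$, zero on $[1,\infty)$, with $\int_{\bR^d}\eta(|x|)\,dx=1$. Put
\[
w_{xy}=\eta_\veps(|x-y|)=\veps^{-d}\eta(|x-y|/\veps),\qquad \sigma=\int_{\bR^d}\eta(|x|)\,x_1^2\,dx .
\]
Throughout, $\veps=\veps_n\to0$ and $n\veps^d/\log n\to\infty$. Equivalently,
\[
\omega:=\veps^{1/2}+\theta\to0,\qquad\text{where }\theta:=\Big(\frac{\log n}{n\veps^d}\Big)^{1/(d+2)}.
\]
Let $x_1,x_2,\dots$ be independent with density $\rho$. We consider two models, and attach to each a $k$-tuple of measures.
\begin{enumerate}
\item[(F)] {\it Fixed labels.} The $\Gamma_i$ are fixed, disjoint, nonempty finite subsets of $\Omega$, and $\cX=\Gamma\cup\{x_1,\dots,x_{n-m}\}$. Put $\alpha_z=\rho(z)/m$ and $\mu_i=\sum_{z\in\Gamma_i}\alpha_z\delta_z$.
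\item[(R)] {\it Random labels.} The domain is partitioned into Borel sets $\Omega_1,\dots,\Omega_k$ of positive volume, $\cX=\{x_1,\dots,x_n\}$, and $\Gamma_i=\Omega_i\cap\{x_1,\dots,x_m\}$. Here $m\to\infty$ and $m/(n\veps^2)\to0$. Put $\mu_i=\rho^21_{\Omega_i}\,dx$.
\end{enumerate}
In both models let $\mu=\sum_i\mu_i$ and $p_i=\mu_i(\Omega)/\mu(\Omega)$, and let $i(z)$ be the class of $z\in\Gamma$. The $\mu_i$ are mutually singular, so in the lattice of measures
\begin{equation}\label{lattice}
\min_{j\ne i}(-\hat\mu_j)=\hat\mu_i.
\end{equation}
Constants $C$ do not depend on $n$ or on the sample, and $n$ is always large. The next construction follows \cite{CGT}.

\begin{lemma}\label{lem:good}
With probability at least $1-n^{-2}$ there are a map $T:\Omega\to\cX$ and a density $\rho_n$ such that $|Tx-x|\le\theta\veps$, $|\rho_n-\rho|\le C\theta$, and $\int_{T^{-1}(y)}\rho_n=1/n$ for all $y\in\cX$.
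\end{lemma}

\begin{proof}
The Voronoi cells of a maximal $\theta\veps/2$-separated set have diameter at most $\theta\veps$ and volume at least $(\theta\veps)^d/C$. There are at most $Cn$ of them, and each has expected count at least $\theta^{-2}\log n/C$. By Chernoff's bound, with the stated probability every cell $K$ contains $(1+O(\theta))\,n\int_K\rho$ vertices. Divide $K$ into parts of equal $\rho$-measure, one for each of its vertices. Let $\rho_n$ be the appropriate multiple of $\rho$ on $K$.
\end{proof}

We call such a graph {\it good} and fix $T$. On other graphs $T$ may be arbitrary. A graph function $g$ is identified with $g\circ T$. This defines $\|g\|_q=\|g\|_{L^q(\Omega)}$, the mean $\bar g=\int g\rho$, and the volume of a set of vertices. On a good graph $n/C\le\deg\le Cn$, and
\begin{equation}\label{degree}
\deg(x)/n=\rho(x)+O(\omega)\qquad\text{if }\dist(x,\partial\Omega)>2\veps.
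\end{equation}
With $\nabla g(x,y)=g(y)-g(x)$, put
\[
\cE_n(g,\xi)=\frac1{\sigma n^2\veps^2}\sum_{x,y}w_{xy}\nabla g\,\nabla\xi=\sum_x\xi(x)L_ng(x),\qquad L_n=\frac{2\cL}{\sigma n^2\veps^2},
\]
and $\cE_n(g)=\cE_n(g,g)$. We regard $L_ng$ as a measure on $\cX\subset\Ob$. The continuum counterparts are
\[
\cE(F,\xi)=\int_\Omega\rho^2\nabla F\cdot\nabla\xi,\qquad LF=-\operatorname{div}(\rho^2\nabla F).
\]
Precisely, $LF$ is the functional $\cE(F,\cdot)$ on $C^\infty(\Ob)$, so it includes the Neumann condition.

\subsection{Main results}
The rescaled solution of \eqref{scheme} is
\[
v=Nu,\qquad N=\frac{\sigma n\veps^2}{2m}.
\]
It defines the same classifier as $u$. The set of {\it limiting configurations} is
\begin{equation}\label{S}
\cS=\big\{U\in W^{1,1}(\Omega;\Sigma):\ LU_i\le\mu_i,\ \ L\hat U_i\ge\hat\mu_i\ \text{ for all }i\big\}.
\end{equation}

\begin{theorem}[The majority threshold]\label{thm:threshold}
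The following limits hold almost surely in model {\rm(F)} and in probability in model {\rm(R)}.
\begin{enumerate}[(i)]
\item If $p_i>\frac12$ for some $i$, then $\cS=\emptyset$ and the fraction of vertices assigned to class $i$ tends to $1$.
\item If $\max_ip_i<\frac12$, then $\cS\ne\emptyset$. Every $U\in\cS$ is nonzero almost everywhere and has at least two nontrivial components, and
\[
\inf_{U\in\cS}\Big(\|v-U\|_1+\vol\{\ell(v)\ne\ell(U)\}\Big)\to0 .
\]
\end{enumerate}
\end{theorem}

In model (F) we say that there is {\it no tie} if
\begin{equation}\label{notie}
\sum_{z\in\Gamma}s_z\rho(z)\ne0\qquad\text{for all signs }s_z\in\{-1,1\}.
\end{equation}
For constant density this says that $m$ is odd. If the law of $\rho(x_1)$ has no atoms, it holds for almost every position of the labels.

\begin{theorem}[Finitely many labels]\label{thm:fixed}
In model {\rm(F)} let $\max_ip_i<\frac12$.
\begin{enumerate}[(i)]
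\item There is $r_0>0$ such that, on every good graph with $n$ large, all vertices within distance $r_0$ of $\Gamma_i$ are assigned to class $i$.
\item If \eqref{notie} holds, then $\cS$ has a single element $U$. Almost surely $v-U\to0$ uniformly on the vertices in any compact subset of $\Ob\setminus\Gamma$.
\item If \eqref{notie} holds and $r>0$, then for large $n$, with probability at least $1-n^{-2}$,
\[
\frac1n\sum_{\substack{x\in\cX\\ \dist(x,\Gamma)\ge r}}|v(x)-U(x)|^2\le C_r\Big(\veps^{1/2}+\Big(\frac{\log n}{n\veps^d}\Big)^{1/(d+2)}\Big).
\]
\end{enumerate}
\end{theorem}

To describe the limiting regions, let $G_y$ be the Neumann Green function, defined by $LG_y=\delta_y-\rho$ and $\bar G_y=0$. A {\it decomposition} is a tuple $D=(D_1,\dots,D_k)$ of disjoint relatively open subsets of $\Ob$ with $\Gamma_i\subset D_i$. Let $W_i^D\ge0$ solve
\[
LW_i^D=\mu_i\ \text{ in }D_i,\qquad W_i^D=0\ \text{ outside }D_i.
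\]
The second condition is meant in the variational sense: after its singularities are cut off, $W_i^D$ is an $H^1$ limit of Lipschitz functions with compact support in $D_i$. The {\it reduced resistance} of $D$ is
\[
\cR(D)=\sum_{z\in\Gamma}\alpha_z\lim_{x\to z}\big(W^D_{i(z)}(x)-\alpha_zG_z(x)\big).
\]

\begin{theorem}[Extremal decomposition]\label{thm:extremal}
In model {\rm(F)} let $U\in\cS$. Then the decision regions $D_i^U=\{U_i>0\}\cup\Gamma_i$ maximize $\cR$. More precisely, every decomposition $D$ satisfies
\begin{equation}\label{extremal}
\cR(D)+\int_\Omega\rho^2\big|\nabla|W^D-U|\big|^2\le\cR(D^U).
\end{equation}
If \eqref{notie} holds, then $\cS=\{U\}$ and the maximizer is unique up to null sets.
\end{theorem}

For $d=2$, constant density and one label per class, $\cR$ is an increasing function of the product of the inner (Robin) radii of the $D_i$ at their labels. This is the classical functional of \cite{Dub}.

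\begin{remark}
If all classes have equally many labels and $\max\rho<(k-1)\min\rho$, then $\max p_i<\frac12$ wherever the labels lie. One may also run \eqref{scheme} with one component for each {\it label}, and merge the regions by class afterwards. Our theorems apply with $k=m$. They show that this variant does not collapse if $2\max_\Gamma\rho<\sum_\Gamma\rho$, even for two classes or for very unbalanced classes.
\end{remark}

\section{The limiting configuration}

For a finite measure $\pi$ on $\Ob$ put $\GG\pi=\int G_y\,d\pi(y)$. We use the following standard facts. The function $G_y(x)$ is symmetric, bounded below, and smooth for $x\ne y$, with the singularity of the fundamental solution. If $LF=\pi$, then $F=\bar F+\GG\pi$. The operator $\GG$ is bounded into $W^{1,q}$ for $q<d/(d-1)$, and it takes weakly convergent sequences of measures to $L^1$ convergent sequences. Truncations of $\GG\pi$ belong to $H^1$.

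Let $O=\Ob\setminus\Gamma$ in model (F) and $O=\Ob$ in model (R). For $U\in\cS$ we have the finite nonnegative measures
\[
\kappa_i=\mu_i-LU_i,\qquad \lambda_i=L\hat U_i-\hat\mu_i=-\hat\kappa_i .
\]

\begin{lemma}\label{lem:VI}
Every $U\in\cS$ belongs to $H^1_{\rm loc}(O)$. If $V\in H^1_{\rm loc}(O;\Sigma)$ and $\chi\ge0$ is smooth with compact support in $O$, then
\begin{equation}\label{VI}
\sum_i\cE\big(\hat U_i,\chi(V_i-U_i)\big)\ge\sum_i\int\chi(V_i-U_i)\,d\hat\mu_i .
\end{equation}
\end{lemma}

\begin{proof}
Since $\GG\kappa_i\ge-C$, we have $0\le U_i\le C+\GG\mu_i$. So $U$ is locally bounded in $O$, and hence locally $H^1$. The components have disjoint supports, so for $j\ne i$
\[
\Lambda(\chi):=\cE(\hat U_i,\chi U_i)=\cE(U_i,\chi U_i)=-\cE(\hat U_j,\chi U_i).
\]
Thus $U_i\hat\mu_i\le\Lambda\le-U_i\hat\mu_j$, and \eqref{lattice} gives $\Lambda=U_i\hat\mu_i$. Subtract this identity from $\cE(\hat U_i,\chi V_i)\ge\int\chi V_i\,d\hat\mu_i$.
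\end{proof}

In model (R) we may take $\chi=1$. Then \eqref{expand} and \eqref{Qpos} show that every $U\in\cS$ minimizes
\[
\frac12\int_\Omega\rho^2|\nabla U|^2-\sum_i\int\hat U_i\,d\mu_i
\]
over $H^1(\Omega;\Sigma)$, and that $|U-V|$ is constant for any $U,V\in\cS$.

\begin{proposition}\label{prop:reg}
Let $U\in\cS$.
\begin{enumerate}[(i)]
\item In model {\rm(F)}, $U_i>0$ and $U_i-\alpha_zG_z$ is smooth near each $z\in\Gamma_i$.
\item In model {\rm(F)}, $U$ is locally Lipschitz in $O$, and the measures $\kappa_i,\lambda_i$ are carried by $\{x\in O:U(x)=0\}$.
\item In both models, $U\ne0$ almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ Near $z$ we have $\hat U_i\ge\GG\hat\mu_i-C\ge\alpha_zG_z-C'>0$. There $U_i=\hat U_i$, so \eqref{S} gives $LU_i=\mu_i$.

$(ii)$ Interior Lipschitz bounds are well known \cite{CTV,KS}. We include an argument that covers the boundary. Near a boundary point, pass to normal coordinates and reflect evenly. In all cases $U$ then satisfies \eqref{S} locally, with zero sources, for an operator $-\operatorname{div}(A\nabla)$ with $A$ symmetric, elliptic and Lipschitz. The proofs of \eqref{expand}, \eqref{Qpos} and \eqref{VI} apply to this operator. So $U$ locally minimizes the corresponding energy among $\Sigma$-valued maps.

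Fix a point and make $A$ the identity there by a linear change of variables. On the ball $B_r$ about this point, let $H$ minimize $\int|\nabla H|^2$ among $\Sigma$-valued maps with the trace of $U$. By \cite{CTV}, $-\Delta H_i\le0\le-\Delta\hat H_i$. Hence $H$ satisfies \eqref{VI} for the Laplacian with zero sources, and
\[
\int_{B_r}(|\nabla U|-|\nabla H|)^2\le\int_{B_r}\big(|\nabla U|^2-|\nabla H|^2\big)\le Cr\int_{B_r}|\nabla U|^2 .
\]
If $H'$ is a translate of $H$, adding the inequalities \eqref{VI} for $H$ and $H'$ gives
\[
\int\chi\,Q(\nabla(H-H'))+\frac12\int\nabla\chi\cdot\nabla|H-H'|^2\le0.
\]
So $|H-H'|^2$ is subharmonic, and therefore so is $|\nabla H|^2$. Let $e(r)$ be the root mean square of $|\nabla U|$ on $B_r$. We obtain $e(r/2)\le(1+Cr^{1/2})e(r)$, and iteration bounds $|\nabla U|$.

On the open set $\{U_i>0\}$ the other components vanish and $U_i=\hat U_i$. Hence all $\kappa_j$ vanish there.

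$(iii)$ In model (F), the map $W=\rho U$ locally minimizes $\int|\nabla W|^2+q|W|^2$ in $\Omega\setminus\Gamma$, where $q=\Delta\rho/\rho$. Thus $\Delta W_i=qW_i$ where $W_i>0$, and inner variations give the Poho\v zaev identity. By \cite[Theorem 1.1]{TT}, a nonzero Lipschitz segregated map with these two properties on a connected open set has a zero set of Hausdorff dimension at most $d-1$.

In model (R) we use \cite[Theorem 1.1]{APR}: if $\Delta F$ is a locally finite measure, its absolutely continuous part vanishes almost everywhere on $\{F=0\}$. The same then holds for $LF$, since $\nabla F=0$ almost everywhere on that set. As $L\hat U_i\ge\rho^2\,dx$ on $\Omega_i$, the set $\Omega_i\cap\{U=0\}$ is null for each $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
By Proposition \ref{prop:reg}, $D^U$ is a decomposition and $W^{D^U}=U$. Let $W=W^D$ and $Z=W-U$. Then $Z\in H^1$, and near each $z\in\Gamma$ it is smooth with only the component $i(z)$ present. Moreover
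\[
\Theta:=\cR(D)-\cR(D^U)=\sum_z\alpha_zZ_{i(z)}(z).
\]
Let $\chi$ be a cutoff that vanishes within distance $s$ of $\Gamma$ and equals $1$ beyond distance $2s$, with $|\nabla\chi|\le C/s$. Since $\cE(W_i,\chi W_i)=\cE(U_i,\chi U_i)=0$,
\[
\int\rho^2\chi\big(|\nabla W|^2-|\nabla U|^2\big)=-\sum_i\int\rho^2\nabla\chi\cdot(Z_i\nabla U_i+W_i\nabla Z_i).
\]
On the annulus about $z\in\Gamma_i$ we have $-\int\rho^2\nabla\chi\cdot\nabla U_i=\alpha_z$ and $\int|\nabla\chi||\nabla U_i|\le C$, while $\int|\nabla\chi|W_i\to0$ as $s\to0$. Hence
\[
\int\rho^2\big(|\nabla W|^2-|\nabla U|^2\big)=\Theta.
\]
On the other hand, $\sum_i\cE(\hat U_i,(1-\chi)Z_i)=\Theta$ for small $s$, and $\sum_i\cE(\hat U_i,\chi Z_i)\ge0$ by \eqref{VI}. So \eqref{expand} gives $\Theta\ge2\Theta+\int\rho^2Q(\nabla Z)$. With \eqref{Qpos} this is \eqref{extremal}.

If $D$ is also a maximizer, then $|Z|$ is a constant $c$, and $0=\Theta=c\sum_z\pm\alpha_z$. Under \eqref{notie} we get $c=0$ and $W=U$. The sets $D^U_i$ fill $\Omega$ up to a null set, so $D=D^U$ up to null sets. Taking $D=D^V$ for $V\in\cS$ gives $V=U$.
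\end{proof}

\begin{remark}
Even with a tie, uniqueness can fail only in a special way. Let $U\ne V$ belong to $\cS$, so that $|U-V|\equiv c>0$ by \eqref{extremal}. Then $Y=(|V|^2-|U|^2-c^2)/(2c)$ satisfies $|Y|=|U|$ and $|Y+c|=|V|$. Hence $LY=0$ in $O$, and $LY=\sum_z\pm\alpha_z\delta_z$ in $\Ob$. So $U$ is the only element of $\cS$ unless $|U|$ is the absolute value of a solution of a linear Poisson problem.
\end{remark}

\section{The large data limit}

The linear estimates used from here on are proved in the Appendix. Define
\[
\mu_i^n=\sum_{z\in\Gamma_i}\frac{\deg(z)}{nm}\,\delta_z,\qquad P(x)=\frac1m\sum_{z\in\Gamma}(|x-z|+\veps)^{1-d},\qquad\tau=\frac{\|P\|_2}{\sqrt N},
\]
and $\mu^n=\sum_i\mu^n_i$. Note that $1/N\le C\tau^2$. We call a sequence of good graphs with $n\to\infty$ {\it admissible} if $\mu_i^n\rightharpoonup\mu_i$ and $\tau\to0$.

We have $\int_\Omega(|x-z|+\veps)^{2-2d}dx\le C\veps^{2-d}\log n$. In model (F) this gives $\tau\le C\omega$. So by \eqref{degree} every sequence of good graphs is admissible, and almost surely all large graphs are good.

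In model (R), $\mathbb EP\le C$ pointwise, and independence gives
\[
\mathbb E\tau^2\le C\frac m{n\veps^2}+C\frac{\log n}{n\veps^d}\to0.
\]
Also $\mu^n_i\rightharpoonup\mu_i$ almost surely, by \eqref{degree} and the law of large numbers. Every subsequence therefore has a further subsequence that is almost surely admissible. In both models it is enough to study a deterministic admissible sequence.

The first lemma turns hard constraints into sources.

\begin{lemma}\label{lem:flux}
Let $g:\cX\to[0,1]$ satisfy $\cL g\le0$ off $\Gamma$. Then $\cE_n(g)\le C/N$, $\sum_\cX|NL_ng|\le C$, and
\[
\sum_{z\in\Gamma}\big|NL_ng(z)-(g(z)-\bar g)\,\mu^n(\{z\})\big|\le C\tau .
\]
\end{lemma}

\begin{proof}
For $z\in\Gamma$ we have $NL_ng(z)=(g(z)-\cA g(z))\mu^n(\{z\})$, which is $O(1/m)$. Off $\Gamma$ the measure $L_ng$ is nonpositive, and its total mass is zero. This gives the second bound, and the first follows from $\cE_n(g)=\sum gL_ng$. By \eqref{spike} and \eqref{chain},
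\[
\frac1m\sum_{z\in\Gamma}|\cA g(z)-\bar g|\le C\|P\|_2\,\cE_n(g)^{1/2}\le C\tau.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:compact}
Let $\max p_i<\frac12$. Every admissible sequence has a subsequence along which $v\to U$ in $L^1$, with $U\in\cS$.
\end{proposition}

\begin{proof}
{\bf Step 1: Convergence up to constants.} By Lemma \ref{lem:flux} we may assume $L_nv_i\rightharpoonup\pi_i$, where $\pi_i(\Ob)=0$. By Proposition \ref{prop:green}$(i)$, $v_i-\bar v_i\to\GG\pi_i$ in $L^1$. Lemma \ref{lem:flux} and \eqref{discineq} also give
\begin{equation}\label{approxS}
L_nv_i\le\mu_i^n+o(1),\qquad L_n\hat v_i\ge\hat\mu^n_i-\bar u_i\,\mu^n+o(1),
\end{equation}
where the errors are measures whose total variation tends to zero.

\medskip
{\bf Step 2: The constants are bounded.} Suppose that $\bar v_1\to\infty$ along a subsequence. Then $\vol\{v_1=0\}\to0$, so $\vol\{v_j\ne0\}\to0$ for every $j\ne1$. Therefore $\bar u_j\to0$. Also $\GG\pi_j$ is constant, which means $\pi_j=0$. Now \eqref{approxS} yields
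\[
-\pi_1=\hat\pi_j\ge\hat\mu_j\qquad\text{for all }j\ne1.
\]
By \eqref{lattice}, $\pi_1\le\hat\mu_1$. Taking total masses gives $0\le(2p_1-1)\mu(\Omega)$, a contradiction. The same argument applies to each index.

\medskip
{\bf Step 3: The limit.} We may now assume that each $\bar v_i$ converges. Then $v\to U$ in $L^1$, where $U$ is $\Sigma$-valued and $LU_i=\pi_i$. Since $\bar u_i=\bar v_i/N\to0$, \eqref{approxS} shows that $U\in\cS$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
$(i)$ Apply Lemma \ref{lem:flux} to the Laplace solution $h_i$, for which $\sum_\Gamma L_nh_i=0$. This gives $\bar h_i\to p_i$, and then $h_i\to p_i$ in $L^2$ by \eqref{poincare}. (This is the constant identified in \cite{CCTS}.) By \eqref{discineq} and the maximum principle, $\hat u_i\ge2h_i-1$. So if $p_i>\frac12$, then $u_i>0$ outside a vanishing fraction of the vertices. Testing $L\hat U_i\ge\hat\mu_i$ with the function $1$ shows that $\cS=\emptyset$.

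$(ii)$ Proposition \ref{prop:compact} gives $\cS\ne\emptyset$ and convergence in $L^1$ along subsequences. The limit is nonzero almost everywhere by Proposition \ref{prop:reg}. Where $\ell(v)\ne\ell(U)$ we have $|v-U|\ge|U|$, so the volume of this set tends to zero. As this applies to every subsequence, the infimum tends to zero.

Finally, suppose that $U\in\cS$ has only the component $U_i$. Then $LU_i=-L\hat U_j\le-\hat\mu_j$ for all $j\ne i$. As in Step 2 this forces $p_i\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}$(i)$ and $(ii)$]
Suppose $v\to U\in\cS$ in $L^1$ along a sequence of good graphs. Fix $i$, a level $M>0$, and a compact set $K\subset\Ob\setminus\bigcup_{j\ne i}\Gamma_j$. The function $F=\min(\hat U_i,M)$, set equal to $M$ on $\Gamma_i$, is Lipschitz near $K$. We claim that
\begin{equation}\label{lower}
\hat v_i\ge F-o(1)\qquad\text{uniformly on }K\cap\cX.
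\end{equation}

We have $\cL\hat v_i\ge0$ near $K$, including on $\Gamma_i$, where $\hat v_i$ is maximal. By Proposition \ref{prop:local} there are $r,C_0>0$ such that $F-\hat v_i\le C_0$ within distance $2r$ of $K$. For $x_0\in K\cap\cX$ and $t>0$ let
\[
g=F-\hat v_i-t-C_0|x-x_0|/r,\qquad S=\{g>0\}\cap B(x_0,r).
\]
Then $g$ is a $C$-subsolution on $S$ in the sense of the Appendix, and $g\le0$ at the neighbors of $S$ outside $S$. By $L^1$ convergence, $\vol(S)\to0$ uniformly in $x_0$. Proposition \ref{prop:max} gives $g(x_0)\le o(1)$. As $t$ is arbitrary, \eqref{lower} follows.

If $(i)$ were false, there would be a sequence of good graphs, and of vertices tending to some $z\in\Gamma_i$, at which $v_i=0$. This contradicts Proposition \ref{prop:compact} and \eqref{lower}. In $(ii)$, uniqueness is part of Theorem \ref{thm:extremal}. Uniform convergence follows from \eqref{lower} and the identity $|U-v|=\max_i(\hat U_i-\hat v_i)$. It holds along every sequence of good graphs.
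\end{proof}

\section{The rate of convergence}

For a graph function put $\|\xi\|_*=\|\xi\|_2+\cE_n(\xi)^{1/2}$. We use the interpolation operator $I$ and the graph Green functions $G^n_z$ from the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:fixed}$(iii)$]
We work on a good graph and write $\Gamma^s=\bigcup_{z\in\Gamma}B(z,s)$. Take $r<r_0/6$ so small that the balls $B(z,6r)$ are disjoint and lie in $\Omega\cap D^U_{i(z)}$.

\medskip
{\bf Step 1: A comparison function.} In $B(z,6r)$ only the component $i(z)$ of $v$ is present. Hence
\[
L_nv_i=\sum_{z\in\Gamma_i}\alpha^n_z\delta_z-\kappa^n_i,
\]
where $\kappa_i^n\ge0$ has bounded mass and vanishes on $\Gamma^{5r}$. Lemma \ref{lem:flux}, \eqref{degree} and the bound $\bar u_i\le C/N$ give $\alpha^n_z=\alpha_z+O(\omega)$. By \eqref{discineq}, the measure $\lambda^n_i=-\hat\kappa_i^n$ is nonnegative and $v_i\lambda_i^n=0$.

By Proposition \ref{prop:reg}, $F_i=U_i-\sum_{\Gamma_i}\alpha_zG_z$ is Lipschitz on $\Ob$, and $LF_i=\mu_i(\Omega)\rho-\kappa_i$. Let $\zeta_z$ be smooth, equal to $0$ on $B(z,2r)$ and to $1$ off $B(z,3r)$. On the graph define
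\[
V_i=F_i+\sum_{z\in\Gamma_i}\Big(\alpha^n_zG^n_z-\zeta_z\big(\alpha^n_zG^n_z-\alpha_zG_z\big)\Big),\qquad Z=v-V.
\]
Then $Z=v-U$ off $\Gamma^{3r}$, and in $B(z,6r)$ only the component $i(z)$ of $Z$ is present. The terms containing $\zeta_z$ have norm $\|\cdot\|_*\le C\omega$ by Proposition \ref{prop:green}$(ii)$. Applying Lemma \ref{lem:cons} to $F_i$, we find for every graph function $\xi$
\begin{equation}\label{erroreq}
\cE_n(Z_i,\xi)=\int I\xi\,d\kappa_i-\sum_\cX\xi\,\kappa_i^n+O(\omega)\|\xi\|_* .
\end{equation}
We know that $\|Z\|_1\le C$, and that $|Z|\le C$ off $\Gamma^{3r}$ by part $(ii)$. Taking $\xi=Z_i$ and using \eqref{poincare} gives $\|Z_i\|_*\le C$.

\medskip
{\bf Step 2: The error is nearly constant in size.} Put
\[
\cB=\sum_i\cE_n(\hat Z_i,Z_i)=\frac1{\sigma n^2\veps^2}\sum_{x,y}w_{xy}Q(\nabla Z),\qquad \cD=\sum_i\int IZ_i\,d\lambda_i .
\]
Every edge has both ends outside $\Gamma^{3r}$, or both ends in one ball $B(z,6r)$. In the first case Lemma \ref{lem:Q} applies, and in the second $Z$ is scalar. In both cases $Q(\nabla Z)\ge(\nabla|Z|)^2$, so $\cB\ge\cE_n(|Z|)\ge0$.

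By \eqref{erroreq},
\[
\cB+\cD=\sum_i\sum_\cX Z_i\lambda_i^n+O(\omega)\le C\omega,
\]
because $Z_i=-U_i\le0$ on the support of $\lambda^n_i$. On the support of $\lambda_i$ we have $U=0$. Since $U$ is Lipschitz there and $v_i\ge0$, we get $IZ_i\ge-C\veps$ on that support. Hence $\cD\ge-C\veps$, and
\begin{equation}\label{BD}
\cB+|\cD|\le C\omega,\qquad\big\||Z|-c\big\|_2\le C\omega^{1/2},
\end{equation}
where $c$ is the mean of $|Z|$.

In $B(z,2r)$ the quantity $\cB$ controls the energy of $Z_{i(z)}$ itself. By \eqref{interp}, the local form of \eqref{chain}, and the Poincar\'e inequality on a ball, both $IZ_{i(z)}$ and $Z_{i(z)}$ are within $C\omega^{1/2}$ of one constant in $L^2(B(z,r))$. Comparing with \eqref{BD}, we find signs $s_z$ such that
\begin{equation}\label{signs}
\|IZ_{i(z)}-s_zc\|_{L^2(B(z,r))}\le C\omega^{1/2}.
\end{equation}

\medskip
{\bf Step 3: The constant is small.} Modify $U_{i(z)}$ in a compact subset of each ball $B(z,r)$ so that it becomes smooth and stays positive there. Call the resulting map $W$. It is Lipschitz, and
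\[
LW_i=\sum_{z\in\Gamma_i}f_z-\kappa_i,\qquad f_z\in C_c^\infty(B(z,r)),\quad\int f_z=\alpha_z.
\]
By Lemma \ref{lem:cons}, \eqref{BD} and \eqref{signs},
\begin{equation}\label{fluxid}
\sum_i\cE_n(\hat W_i,Z_i)=\sum_z\int f_z\,IZ_{i(z)}+\cD+O(\omega)=c\sum_zs_z\alpha_z+O(\omega^{1/2}).
\end{equation}
On every edge we have
\[
|\langle\nabla W,\nabla Z\rangle|\le|\nabla W|\,Q(\nabla Z)^{1/2}+Q(\nabla Z).
\]
Inside a ball $B(z,6r)$ this is clear. Outside $\Gamma^{3r}$ it follows from two consequences of Lemma \ref{lem:Q}:
\[
2\langle\nabla U,\nabla Z\rangle=|\nabla v|^2-|\nabla U|^2-Q(\nabla Z),\qquad\big||\nabla v|-|\nabla U|\big|\le Q(\nabla Z)^{1/2}.
\]
So the left side of \eqref{fluxid} is at most $C(\cB^{1/2}+\cB)\le C\omega^{1/2}$ in absolute value. Condition \eqref{notie} now gives $c\le C\omega^{1/2}$, and $\|Z\|_2^2\le C\omega$ by \eqref{BD}. Since $Z=v-U$ off $\Gamma^{3r}$ and $r$ may be taken arbitrarily small, the theorem follows.
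\end{proof}

\section{Conclusion}

At low label rates Laplace learning collapses under a plurality of the label degrees, whereas segregation learning collapses at the threshold of an absolute majority. With three or more classes this leaves an open set of label configurations on which segregation learning has a nontrivial large data limit. There the labels act as sources, as they do in Poisson learning, which accounts for the similar behavior observed in \cite{BFAE}. We have not treated the borderline case $\max p_i=\frac12$, we do not claim uniqueness of the limit in model (R), and we do not expect our rate to be optimal.

\section{Appendix}

Here we prove the linear estimates on a good graph. The interpolation kernel is that of \cite{BIK}. The truncation and duality arguments follow Stampacchia \cite{Sta}.

\subsection{Interpolation and Poincar\'e inequalities}
For a graph function $g$ and $x\in\Omega$ put
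\[
\partial_\veps g(x)=\veps^{-d-1}\int_{\Omega\cap B(x,2\veps)}|g(y)-g(x)|\,dy.
\]
The kernel $\eta$ is bounded below on some interval $[0,c]$. Two points at distance less than $2\veps$ are joined by a bounded chain of overlapping sets $\Omega\cap B(y,c\veps/4)$. Averaging along such chains gives
\begin{equation}\label{chain}
\|\partial_\veps g\|_2^2\le C\veps^{-d-2}\iint_{|x-y|<2\veps}|g(x)-g(y)|^2\le C\cE_n(g).
\end{equation}
This estimate is local: if $x$ is restricted to a set, only edges within distance $C\veps$ of that set are needed. By the Cauchy--Schwarz inequality it also gives
\begin{equation}\label{supp}
\|\partial_\veps g\|_1\le C\vol\{g\ne0\}^{1/2}\,\cE_n(g)^{1/2}.
\end{equation}

Let $\psi(x)=\sigma^{-1}\int_{|x|}^\infty s\eta(s)\,ds$, so that $\int\psi=1$. Put $\psi_\veps=\veps^{-d}\psi(\cdot/\veps)$ and
\[
Ig=\frac{\psi_\veps*(g1_\Omega)}{\psi_\veps*1_\Omega}.
\]
The operator $I$ is linear, preserves positivity, and satisfies
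\begin{equation}\label{interp}
|Ig-g|+\veps|\nabla Ig|\le C\veps\,\partial_\veps g.
\end{equation}
Applying the Poincar\'e and Sobolev inequalities to $Ig$ gives
\begin{gather}
\|g-\bar g\|_q\le C\|\partial_\veps g\|_q\qquad(q=1,2),\label{poincare}\\
\|g\|_1\le C(s^{1/d}+\veps)\|\partial_\veps g\|_1\qquad\text{if }s=\vol\{g\ne0\}\le\tfrac12\vol\Omega.\label{FK}
\end{gather}
In particular the graph is connected. Next apply the potential estimate $|F(y)-\bar F|\le C\int_\Omega|\nabla F(x)||x-y|^{1-d}dx$ to $F=Ig$. Since $\cA g(z)$ is an average of $g$ with density at most $C\veps^{-d}1_{B(z,2\veps)}$, we obtain
\begin{equation}\label{spike}
|\cA g(z)-\bar g|\le C\int_\Omega\partial_\veps g(x)\,(|x-z|+\veps)^{1-d}\,dx.
\end{equation}

\subsection{Maximum principles}
We say that $g$ is a {\it $K$-subsolution} on $S\subset\cX$ if $\cE_n(g,\xi)\le K\|\partial_\veps\xi\|_1$ for all $\xi\ge0$ that vanish off $S$. A function with Lipschitz constant $K$ is a $CK$-subsolution on $\cX$. Taking $\xi=1_{\{x\}}$ shows that a $K$-subsolution satisfies
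\begin{equation}\label{onestep}
g(x)\le\cA g(x)+CK\veps\qquad(x\in S).
\end{equation}

\begin{proposition}[Maximum principle on small sets]\label{prop:max}
Let $g$ be a $K$-subsolution on $S$, where $\vol S\le\frac12\vol\Omega$. If $g\le0$ at the neighbors of $S$ outside $S$, then $g\le CK((\vol S)^{1/d}+\veps)$ on $S$.
\end{proposition}

\begin{proof}
For $t\ge0$ let $\xi_t=(g-t)^+1_S$ and $s(t)=\vol\{\xi_t>0\}$. Then
\[
\cE_n(\xi_t)\le\cE_n(g,\xi_t)\le K\|\partial_\veps\xi_t\|_1.
\]
By \eqref{supp} and \eqref{FK}, $\|\xi_t\|_1\le CK(s(t)^{1/d}+\veps)s(t)$. As long as $s(t)>\veps^d$, increasing $t$ by $4CKs(t)^{1/d}$ therefore at least halves $s(t)$. Summing a geometric series, we reach a level $t\le CK(\vol S)^{1/d}$ with $\|\xi_t\|_1\le CK\veps^{d+1}$. On $S$ we then have $\cA g\le t+C\veps^{-d}\|\xi_t\|_1$, and \eqref{onestep} finishes the proof.
\end{proof}

\begin{proposition}[Local bound]\label{prop:local}
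Fix $r>0$ and let $x_0\in\Ob$. If $g$ is a $K$-subsolution on $\cX\cap B(x_0,2r)$, then
\[
g\le C_r\big(\|g^+\|_{L^1(\Omega\cap B(x_0,3r))}+K\big)\qquad\text{on }\cX\cap B(x_0,r).
\]
\end{proposition}

\begin{proof}
Let $M$ be the quantity in parentheses. Let $x$ maximize $(2r-|x-x_0|)^dg(x)$ over $\cX\cap B(x_0,2r)$. Put $s=2r-|x-x_0|$ and $H=g(x)$. We may assume $H>0$, and it suffices to show $s^dH\le C_rM$.

Let $A\ge4$ be a large constant. If $s\le A\veps$, the claim follows from \eqref{onestep}. If $H\le Ks$, it is clear. In the remaining case we use $g\le2^dH$ on $B(x,s/2)$, and set
\[
\Phi(y)=H/2+2^{d+2}H|y-x|/s,\qquad S=\{g>\Phi\}\cap B(x,s/4).
\]
Then $\vol S\le2M/H$, and $g\le\Phi$ at the neighbors of $S$ outside $S$. If $\vol S>\frac12\vol\Omega$, we are done. Otherwise Proposition \ref{prop:max}, applied to $g-\Phi$, gives
\[
H/2\le C(H/s)\big((M/H)^{1/d}+\veps\big).
\]
For large $A$ the term with $\veps$ is absorbed, and $s^dH\le CM$.
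\end{proof}

\subsection{Consistency and Green functions}
Inside $\cE_n$, a continuous function stands for its restriction to $\cX$.

\begin{lemma}\label{lem:cons}
Suppose that $F\in C^{1,1/2}(\Ob)$, or that $F$ is Lipschitz and $\Delta F$ is a finite measure in $\Omega$. Then for every graph function $\xi$
\[
|\cE_n(F,\xi)-\cE(F,I\xi)|\le C\omega\,\cE_n(\xi)^{1/2}.
\]
In the first case the bound $C\omega\|\partial_\veps\xi\|_1$ also holds, provided $\xi$ vanishes within distance $5\veps$ of $\partial\Omega$. The constants depend on $F$ only through the corresponding norms.
\end{lemma}

\begin{proof}
We have
\[
\cE_n(F,\xi)=\frac1{\sigma\veps^2}\iint\eta_\veps(|Tx-Ty|)\big(F(Ty)-F(Tx)\big)\big(\xi(y)-\xi(x)\big)\rho_n(x)\rho_n(y).
\]
At points $x$ with $\dist(x,\partial\Omega)>2\veps$,
\[
\nabla I\xi(x)=\frac1{\sigma\veps^2}\int\eta_\veps(|x-y|)(y-x)\big(\xi(y)-\xi(x)\big)\,dy.
\]
By Lemma \ref{lem:good} and \eqref{interp}, the difference to be estimated is at most
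\[
C\veps^{-d-1}\iint_{|x-y|<2\veps}R(x,y)\,|\xi(y)-\xi(x)|,
\]
where $R=1$ if $\dist(x,\partial\Omega)\le2\veps$, and otherwise
\[
R(x,y)=\theta+\veps+\int_0^1|\nabla F(x+s(y-x))-\nabla F(x)|\,ds.
\]
If $F\in C^{1,1/2}$, then $R\le C\omega$ off the boundary strip, which has volume $O(\veps)$. Both claims follow, the first by \eqref{chain} and the Cauchy--Schwarz inequality.

In the other case let $f=F(\cdot+t)-F$ with $|t|\le2\veps$, so that $|f|\le C\veps$. Let $\chi$ be a cutoff that vanishes within distance $3\veps$ of $\partial\Omega$ and equals $1$ beyond distance $4\veps$, with $\|\nabla\chi\|_1\le C$. Then
\[
\int\chi|\nabla f|^2=-\int\chi f\,d\Delta f-\int f\,\nabla f\cdot\nabla\chi\le C\veps.
\]
Hence $\veps^{-d}\iint_{|x-y|<2\veps}R^2\le C\omega^2$, and we conclude as before.
\end{proof}

The graph Green function is defined by $\cE_n(G^n_z,\xi)=\xi(z)-\bar\xi$ for all $\xi$, and $\bar G^n_z=0$.

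\begin{proposition}\label{prop:green}
\leavevmode
\begin{enumerate}[(i)]
\item Every graph function satisfies $\|g-\bar g-\GG(L_ng)\|_1\le C\omega^{1/d}\sum_\cX|L_ng|$.
\item In model {\rm(F)} let $z\in\Gamma$. Let $\zeta$ be smooth, zero near $z$ and one near $\partial\Omega$. Then $\|G^n_z-G_z\|_1\le C\omega$, and the graph function $\zeta(G^n_z-G_z)$ has norm $\|\cdot\|_*\le C\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $|f|\le1$ and $\varphi=\GG(f\rho)$, so that $\|\varphi\|_{C^{1,1/2}}\le C$. Let $\varphi_n$ be the graph function of mean zero with $\cE_n(\varphi_n,\xi)=\int f(\xi-\bar\xi)\rho$ for all $\xi$. Put $e=\varphi_n-\varphi|_\cX$.

By Lemma \ref{lem:cons} and \eqref{interp}, $|\cE_n(e,\xi)|\le C\omega\cE_n(\xi)^{1/2}$. Since $|\bar e|\le C\veps$, this gives $\|e\|_2\le C\omega$. By \eqref{poincare}, $\pm e$ are $C$-subsolutions on $\cX$. Apply Proposition \ref{prop:max} to $\pm e-\omega^{1/2}$ on its positivity set, which has volume at most $C\omega$. We get $|e|\le C\omega^{1/d}$ on $\cX$. Part $(i)$ follows from
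\[
\int f\big(g-\bar g-\GG(L_ng)\big)\rho=\sum_\cX e\,L_ng.
\]

Away from $\partial\Omega$ the functions $\pm e$ are $C\omega$-subsolutions, by the second bound in Lemma \ref{lem:cons}. So Proposition \ref{prop:local} gives $|e(z)|\le C\omega$. Since $e(z)=\int f(G^n_z-G_z)\rho$, the $L^1$ estimate in $(ii)$ follows.

Now smooth $G_z$ inside a small closed ball about $z$ that is disjoint from the support of $\zeta$, and let $E$ be $G_z^n$ minus the smoothed function. By Lemma \ref{lem:cons}, $|\cE_n(E,\xi)|\le C\omega\cE_n(\xi)^{1/2}$ whenever $\xi$ vanishes in a fixed neighborhood of that ball. Also $\pm E$ are $C\omega$-subsolutions near the support of $\nabla\zeta$, so $|E|\le C\omega$ there by Proposition \ref{prop:local}. On each edge,
\[
(\nabla(\zeta E))^2=\nabla E\,\nabla(\zeta^2E)+E(x)E(y)(\nabla\zeta)^2.
\]
Summing gives $\cE_n(\zeta E)\le C\omega\|\zeta E\|_*+C\omega^2$. By \eqref{poincare} and the $L^1$ estimate, $\|\zeta E\|_*\le C\cE_n(\zeta E)^{1/2}+C\omega$. Hence $\|\zeta E\|_*\le C\omega$.
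\end{proof}

\begin{thebibliography}{99}

\bibitem{APR} L. Ambrosio, A. C. Ponce and R. Rodiac, {\it Critical weak-$L^p$ differentiability of singular integrals}, Rev. Mat. Iberoam. 36 (2020).

\bibitem{BN} I. D. Berg and I. G. Nikolaev, {\it Quasilinearization and curvature of Aleksandrov spaces}, Geom. Dedicata 133 (2008).

\bibitem{Boz} F. Bozorgnia, {\it Improved graph-based semi-supervised learning schemes}, arXiv:2407.00760.

\bibitem{BBE} F. Bozorgnia, Y. Belkheiri and A. Elmoataz, {\it Graph-based semi-supervised segregated Lipschitz learning}, arXiv:2411.03273.

\bibitem{BFAE} F. Bozorgnia, M. Fotouhi, A. Arakelyan and A. Elmoataz, {\it Graph based semi-supervised learning using spatial segregation theory}, arXiv:2211.16030.

\bibitem{BCMHY} L. Bungert, J. Calder, M. Mihailescu, K. Houssou and A. Yuan, {\it Convergence rates for Poisson learning to a Poisson equation with measure data}, arXiv:2407.06783.

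\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, {\it A graph discretization of the Laplace--Beltrami operator}, J. Spectr. Theory 4 (2014).

\bibitem{CL} L. Caffarelli and F.-H. Lin, {\it Singularly perturbed elliptic systems and multi-valued harmonic functions with free boundaries}, J. Amer. Math. Soc. 21 (2008).

\bibitem{CCTS} J. Calder, B. Cook, M. Thorpe and D. Slep\v cev, {\it Poisson learning: graph based semi-supervised learning at very low label rates}, Proc. ICML, 2020.

\bibitem{CGT} J. Calder and N. Garc\'ia Trillos, {\it Improved spectral convergence rates for graph Laplacians on $\veps$-graphs and $k$-NN graphs}, Appl. Comput. Harmon. Anal. 60 (2022).

\bibitem{CS} J. Calder and D. Slep\v cev, {\it Properly-weighted graph Laplacian for semi-supervised learning}, Appl. Math. Optim. 82 (2020).

\bibitem{CST} J. Calder, D. Slep\v cev and M. Thorpe, {\it Rates of convergence for Laplacian semi-supervised learning with low labeling rates}, Res. Math. Sci. 10 (2023).

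\bibitem{CTV} M. Conti, S. Terracini and G. Verzini, {\it A variational problem for the spatial segregation of reaction-diffusion systems}, Indiana Univ. Math. J. 54 (2005).

\bibitem{Dub} V. N. Dubinin, {\it Condenser Capacities and Symmetrization in Geometric Function Theory}, Birkh\"auser, 2014.

\bibitem{Falk} R. S. Falk, {\it Error estimates for the approximation of a class of variational inequalities}, Math. Comp. 28 (1974).

\bibitem{GKP} K. Gulyaeva, S. Kalmykov and E. Prilepkina, {\it Extremal decomposition problems in the Euclidean space}, Int. J. Math. Anal. 9 (2015).

\bibitem{Hotz} T. Hotz et al., {\it Sticky central limit theorems on open books}, Ann. Appl. Probab. 23 (2013).

\bibitem{KS} N. Korevaar and R. Schoen, {\it Sobolev spaces and harmonic maps for metric space targets}, Comm. Anal. Geom. 1 (1993).

\bibitem{NSZ} B. Nadler, N. Srebro and X. Zhou, {\it Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data}, Proc. NIPS, 2009.

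\bibitem{ST} D. Slep\v cev and M. Thorpe, {\it Analysis of $p$-Laplacian regularization in semisupervised learning}, SIAM J. Math. Anal. 51 (2019).

\bibitem{Sta} G. Stampacchia, {\it Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus}, Ann. Inst. Fourier 15 (1965).

\bibitem{Str} K. Strebel, {\it Quadratic Differentials}, Springer, 1984.

\bibitem{TT} H. Tavares and S. Terracini, {\it Regularity of the nodal set of segregated critical configurations under a weak reflection law}, Calc. Var. Partial Differential Equations 45 (2012).

\bibitem{Wolf} M. Wolf, {\it On the existence of Jenkins--Strebel differentials using harmonic maps from surfaces to graphs}, Ann. Acad. Sci. Fenn. Ser. A I Math. 20 (1995).

\bibitem{ZGL} X. Zhu, Z. Ghahramani and J. Lafferty, {\it Semi-supervised learning using Gaussian fields and harmonic functions}, Proc. ICML, 2003.

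\end{thebibliography}

\end{document}
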